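\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\D}{{\mathbf D}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\PP}{{\mathcal P}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\tr}{\operatorname{trace}}

\title{The Threshold for Algebraic Independence\\ of Invariant Tensor Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Connected colored Brauer diagrams generate the polynomial features of a tensor that are invariant under orthogonal transformations of its modes. We determine asymptotically when these features are free of relations. Fix the order $k\geq 3$ and let $d\to\infty$ through even numbers. The least $n$ for which the connected diagrams with at most $d$ vertices are algebraically independent on $n\times\cdots\times n$ tensors is
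$\big((1+o(1))\,d/(e^2\log d)\big)^{(k-2)d/4}$.
If $N$ is the number of these diagrams, this is $N^{1/2+o(1)}$ for every $k$, while counting parameters suggests $N^{1/k}$. A side length of the same asymptotic form suffices for complex tensors to attain any prescribed values of all $N$ features. For $\lambda$-edge-connected diagrams, where $2\leq\lambda\leq k$ and $\lambda$ is even or equal to $k$, the threshold is $N^{1/\lambda+o(1)}$.
\end{abstract}

\section{Introduction}\label{sec:intro}
One often wants features of a multi-way array that do not depend on the choice of orthonormal coordinates in its modes. The polynomial features with this property are described by classical invariant theory (\cite{GW,Williams}). Tokcan, Gryak, Najarian and Derksen \cite[\S3]{TGND} draw them as {\em colored Brauer diagrams}. They show that the connected diagrams generate all polynomial invariants of $3$-way tensors, and they tabulate the number of these generators by size: $1,4,11,60,318,\dots$. On tensors of a given format, only finitely many of them can be algebraically independent. We ask how far one can go down the list before the first relation appears, that is, in which range ``generate'' can be improved to ``generate freely''.

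A relation is unavoidable once there are more features than tensor entries. For $n\times n\times n$ tensors, this happens at diagrams with $(6+o(1))\log n/\log\log n$ vertices. We will see that the first relation in fact occurs at $(4+o(1))\log n/\log\log n$ vertices.

In Section~\ref{sec:cuts} we count diagrams and study their small edge cuts. In Section~\ref{sec:lower} we find relations among diagrams that are shaped like necklaces. In Section~\ref{sec:construct} we construct tensors with prescribed features from flows in the diagrams (see Proposition~\ref{prop:transport}). The main result is that the two arguments give matching bounds for every order $k\geq 3$ (see Theorem~\ref{theo:main} in Section~\ref{sec:threshold}). In Section~\ref{sec:conn} we determine how the threshold depends on the edge connectivity of the diagrams (see Theorem~\ref{theo:conn}).

\subsection{Notation and Preliminaries}
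The order $k\geq 3$ is fixed throughout, and we put
$$\kappa=\frac{k-2}{2}.$$
Logarithms are natural, $[m]=\{1,\dots,m\}$, and implied constants may depend on $k$. The integer $d$ is even.

A {\em colored Brauer diagram}, or simply a {\em diagram}, is a nonempty finite set of vertices with $k$ perfect matchings, one for each color $c\in[k]$. Edges of different colors may be parallel. The {\em size} $|\D|$ of a diagram $\D$ is its number of vertices. Isomorphisms preserve colors, and in a family of diagrams each isomorphism class occurs at most once. The feature of a tensor $\T=(t_{i_1\cdots i_k})\in\R^{p_1\times\cdots\times p_k}$ that belongs to $\D$ is
\begin{equation}\label{eq:PD}
\PP_\D(\T)=\sum_{\varphi}\ \prod_{v} t_{\varphi(v,1)\cdots\varphi(v,k)}.
\end{equation}
Here $\varphi$ assigns an index in $[p_c]$ to each edge of color $c$, the product is over the vertices, and $\varphi(v,c)$ is the index of the edge of color $c$ at $v$. We use the same formula, without conjugation, for complex tensors. If $\D$ is connected and $\T\oplus\T'$ is a block diagonal tensor, then
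\begin{equation}\label{eq:sum}
\PP_\D(\T\oplus\T')=\PP_\D(\T)+\PP_\D(\T').
\end{equation}

Let $\F$ be a finite family of connected diagrams. We call $\F$ {\em independent} in a given format if the polynomials $\PP_\D$, $\D\in\F$, are algebraically independent there. They have integer coefficients, so it does not matter whether we work over $\R$ or over $\C$. By the Jacobian criterion, independence means that the feature vectors of real tensors fill a subset of $\R^\F$ with nonempty interior. We call $\F$ {\em realizable} in a given format if every vector in $\C^\F$ is the feature vector of a complex tensor of that format. A realizable family is independent. Both properties pass to larger formats, because we can pad tensors with zeros. ``Dimension $n$'' refers to the format $n\times\cdots\times n$.

We write $\mathcal C(d)$ for the family of all connected diagrams of size at most $d$, and $N(d)$ for its cardinality. The least dimension in which $\mathcal C(d)$ is independent is denoted by $n(d)$.

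\subsection{Independence of invariant features}
For an $n\times n$ matrix $A$, the connected diagrams are cycles with two colors, and their features are $\tr((AA^T)^j)$ for $j\geq1$. These are power sums in $n$ variables, so the first $N$ of them are independent exactly when $n\geq N$.

For higher order tensors, the known results concern linear independence, or the limit $n\to\infty$. The features of all diagrams of size at most $d$, connected or not, are linearly independent when $n\geq d$ (see~\cite{Williams}). Hence no relation among connected diagrams holds in all dimensions at once. The analogous statements for unitary groups are in \cite{HW,Vrana}, and for subgraph counts they go back to \cite{Whitney,ELS}. They do not decide algebraic independence in a given dimension, because small diagrams can satisfy a relation of very high degree. In pattern recognition, the independence of a given list of tensor contractions is tested numerically (see the discussion in~\cite{Bujack}).

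Two standard arguments give
\begin{equation}\label{eq:trivial}
N(d)^{1/k}\leq n(d)\leq d\,N(d).
\end{equation}
The first is a count of parameters. For the second, linear independence in dimension $d$ implies that the columns of the Jacobian matrices at some $N(d)$ tensors span $\R^{N(d)}$, and one takes the direct sum of these tensors. We are not aware of an earlier improvement of either exponent in (\ref{eq:trivial}). We will prove that
\begin{equation}\label{eq:main}
n(d)=\left((1+o(1))\,\frac{d}{e^2\log d}\right)^{\kappa d/2},
\qquad\mbox{whereas}\qquad
N(d)=\left((1+o(1))\,\frac de\right)^{\kappa d}.
\end{equation}
So neither exponent in (\ref{eq:trivial}) is correct, and the true exponent $\frac12$ does not depend on the order.

\subsection{Tensors with prescribed features}
The function $\D\mapsto\PP_\D(\T)$ is a colored version of the partition function of a vertex model. The graph parameters that are partition functions of complex vertex models of a given dimension are characterized in \cite{DGLRS}. Our upper bound solves an interpolation problem for such functions: in a dimension of the form (\ref{eq:main}), we can match arbitrary values on all connected diagrams of size at most $d$.

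In our construction, the indices on the edges of a diagram carry a description of that diagram to one of its vertices. The nonzero entries of the tensor check, one vertex at a time, that the description is truthful. Several ideas in it come from other settings. The local certification of a graph, including the use of a spanning tree to count its vertices, is taken from distributed computing (\cite{KKP,GS}). Routing indices along edge-disjoint paths is a standard way to bound the rank of a tensor network from below (see~\cite{CFSSM}). The fact that a matrix of side $n$ can distinguish about $n^2$ short words, using both its row and its column index, underlies the sweeping words of Klep and \v Spenko \cite{KS}. The edge connectivity of a graph also governs a different extremal problem for tensors, the distillation rate of Vrana and Christandl \cite{VC}.

\section{Counting and cutting diagrams}\label{sec:cuts}
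In this section we collect the combinatorial facts that we will need.

\subsection{The number of diagrams}
A {\em rooted} diagram is a diagram with a distinguished vertex. For even $m$, let $\rho(m)$ be the number of rooted connected diagrams of size $m$, up to isomorphism. A set of $m$ points has $(m-1)!!=1\cdot3\cdots(m-1)$ perfect matchings, and Stirling's formula gives
\begin{equation}\label{eq:stirling}
\log\big((m-1)!!\big)=\tfrac m2\log(m/e)+O(1).
\end{equation}
The following estimate is standard.

\begin{lemma}\label{lem:count}
We have $\log\rho(m)=\kappa m\log(m/e)+O(\log m)$ and $\log N(d)=\kappa d\log(d/e)+O(\log d)$.
\end{lemma}
\begin{proof}
An automorphism that fixes a vertex fixes its neighbors. So a rooted connected diagram has no nontrivial automorphisms, and it gives $(m-1)!$ different diagrams on $[m]$ with root $1$. This shows that $\rho(m)\leq((m-1)!!)^k/(m-1)!$. Next, let the colors $1$ and $2$ form a fixed cycle through all vertices, and choose the other matchings freely. The resulting rooted diagrams are pairwise nonisomorphic, so $\rho(m)\geq((m-1)!!)^{k-2}$. The first claim now follows from Stirling's formula. The second follows from $\rho(d)/d\leq N(d)\leq\sum_{m\leq d}\rho(m)$.
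\end{proof}

The factor $e^2\log d$ in (\ref{eq:main}) comes from a maximization in one variable. Put
$$\Psi(d)=d\,(\log d-\log\log d-2).$$

\begin{lemma}\label{lem:psi}
Uniformly for $1\leq\ell\leq d$ we have $(d-\ell)\log(\ell/e)\leq\Psi(d)+o(d)$. If $\ell=(1+o(1))\,d/\log d$, then $(d-\ell)\log(\ell/e)=\Psi(d)+o(d)$.
\end{lemma}
\begin{proof}
If $\ell\leq d/\log^2d$, the left-hand side is at most $d(\log d-2\log\log d)$. Otherwise $\log(\ell/e)=\theta\log d$, where $\theta=1-o(1)$ uniformly. Writing $\ell=xd/\log d$, we get
$$(d-\ell)\log(\ell/e)=d\,(\log d-\log\log d-1+\log x-\theta x).$$
We have $\log x-\theta x\leq-1-\log\theta$ for all $x>0$, and $\log x-\theta x\to-1$ if $x\to1$.
\end{proof}

\subsection{Cuts and necklaces}
Let $\D$ be a connected diagram. For a set $X$ of vertices, $\partial X$ is the set of edges with exactly one end in $X$. The diagram is {\em $\lambda$-edge-connected} if $|\partial X|\geq\lambda$ for every nonempty proper subset $X$. We call $X$ {\em tight} if $|\partial X|=2$.

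\begin{lemma}\label{lem:parity}
If $|\partial X|<k$, then each color occurs an even number of times in $\partial X$. In particular, $\D$ is $2$-edge-connected, and the two edges that leave a tight set have the same color.
\end{lemma}
\begin{proof}
Each color is a perfect matching, so the number of its edges in $\partial X$ has the parity of $|X|$. If $|\partial X|<k$, this number is $0$ for some color.
\end{proof}

Since the two edges that leave a tight set $X$ have the same color, they start at different vertices of $X$. We call these vertices the {\em ends} of $X$.

\begin{definition}
A {\bf necklace} is a connected diagram with a partition of its vertices into tight sets, called {\bf beads}, such that the two ends of each bead are joined by two edge-disjoint paths inside that bead.
\end{definition}

If we contract the beads of a necklace, we get a connected $2$-regular graph, which is a cycle. Its edges are called {\em links}, and they all have the same color. Once the cycle is oriented, one end of each bead is its {\em entry} and the other is its {\em exit}.

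\begin{example}
Let $k=3$, and let $B$ be the $p_1\times p_2p_3$ flattening of $\T$. For $j\geq2$, the diagram of $\tr((BB^T)^j)$ is a necklace with $j$ beads. Each bead consists of two vertices joined by edges of colors $2$ and $3$, and the links have color $1$. The tetrahedron diagram of \cite{TGND}, whose underlying graph is the complete graph on $4$ vertices, has no tight set.
\end{example}

The next quantity measures how hard it is to collect information from all vertices at a well-chosen one.

\begin{definition}
The {\bf congestion} of a connected diagram is
$$h(\D)=\min_{r}\ \max_{X}\ \frac{|X|}{|\partial X|},$$
where $r$ is a vertex and $X$ is a nonempty set of vertices with $r\notin X$.
\end{definition}

The proof of the following proposition is the usual uncrossing argument for minimum cuts (compare~\cite{DKL}).

\begin{proposition}\label{prop:necklace}
Suppose that $\D\in\mathcal C(d)$ and $h(\D)>h\geq d/3$. Then $|\D|>2h$, and $\D$ is a necklace in which every bead has fewer than $d-2h$ vertices.
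\end{proposition}
\begin{proof}
For every vertex $r$ there is a set $X$ with $r\notin X$ and $|X|>h|\partial X|$. Since $|X|<d\leq3h$, the set $X$ is tight and $|X|>2h$. Its complement is a tight set that contains $r$ and has fewer than $d-2h$ vertices. Call a tight set with fewer than $d-2h$ vertices {\em short}. We have shown that the short sets cover $\D$.

Choose a cover by short sets whose sizes have the smallest possible sum. No member contains another one. Suppose that two members $X$ and $Y$ meet. Checking the contribution of each edge gives
$$|\partial(X\setminus Y)|+|\partial(Y\setminus X)|\leq|\partial X|+|\partial Y|=4.$$
Both terms on the left are at least $2$, so $X\setminus Y$ is short. Replacing $X$ by $X\setminus Y$ gives a smaller cover. Hence the cover is a partition.

Now take a partition into short sets with as many parts as possible, and let $Z$ be a part. Suppose that its ends are not joined by two edge-disjoint paths in $Z$. By Menger's theorem, $Z$ splits into two sets, each containing one end, with at most one edge between them. Each of these has at most two boundary edges, so both are short. This contradicts the choice of the partition.
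\end{proof}

\section{Relations among necklaces}\label{sec:lower}
A partial diagram with two loose edges of color $1$ defines a $p_1\times p_1$ matrix whose entries are polynomials in $\T$. If we join such partial diagrams in a cycle, the feature is the trace of the product of their matrices. With about $\log d$ factors, this produces many features that depend on few matrices.

\begin{proposition}\label{prop:lower}
If $\mathcal C(d)$ is independent in the format $p_1\times\cdots\times p_k$, then
$$\log p_c\geq\tfrac\kappa2\Psi(d)-o(d)\qquad\mbox{for every color $c$.}$$
The error term depends only on $d$ and $k$.
\end{proposition}
\begin{proof}
By symmetry we may take $c=1$. Put $t=\lceil\log d\rceil$ and $\ell=2\lfloor d/(2t)\rfloor$. Consider the following partial diagrams on $[\ell]$. The vertices $1,2,\dots,\ell$ form a path whose edges have the colors $2,1,2,\dots,1,2$. The vertices $1$ and $\ell$ have loose edges of color $1$. Each of the other colors is an arbitrary perfect matching of $[\ell]$. There are $g=((\ell-1)!!)^{k-2}$ such partial diagrams. Let $A_1(\T),\dots,A_g(\T)$ be their matrices.

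For $\beta\in[g]^t$, we join the partial diagrams $\beta_1,\dots,\beta_t$ cyclically. This gives a connected diagram $\D_\beta$ of size $t\ell\leq d$ with
$$\PP_{\D_\beta}(\T)=\tr\big(A_{\beta_1}(\T)A_{\beta_2}(\T)\cdots A_{\beta_t}(\T)\big).$$
The colors $1$ and $2$ form a cycle through all vertices of $\D_\beta$. If we know the first vertex, we can follow this cycle, starting with color $2$, and read off $\beta$. So the $\D_\beta$ represent at least $g^t/d$ isomorphism classes.

All their features are polynomials in the $gp_1^2$ entries of $A_1,\dots,A_g$. If they are algebraically independent, then $g^t/d\leq gp_1^2$. We have $(t-1)\ell=d-\ell-O(\log d)$ and $\ell=(1+o(1))\,d/\log d$. From (\ref{eq:stirling}) and Lemma~\ref{lem:psi} we get
$$2\log p_1\geq(t-1)\log g-\log d=\kappa(d-\ell)\log(\ell/e)+O(\log^2d)=\kappa\Psi(d)+o(d).$$
\end{proof}

\section{Tensors with prescribed features}\label{sec:construct}
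\subsection{Tilings}
Let $\Omega$ be a finite set of {\em labels} with an involution $\omega\mapsto\overline\omega$ that has no fixed points. For the standard bilinear form on $\C^{|\Omega|}$, there is a basis $(b_\omega)_{\omega\in\Omega}$ such that $b_\omega\cdot b_{\omega'}$ is $1$ if $\omega'=\overline\omega$ and $0$ otherwise. Indeed, we can give each pair $\omega,\overline\omega$ its own coordinate plane and take the vectors $(1,\pm\sqrt{-1})/\sqrt2$ in it.

A {\em tile} is a tuple $\tau=(\tau_1,\dots,\tau_k)\in\Omega^k$. Suppose that we have a set of tiles with weights $y_\tau\in\C$, and let
$$\T=\sum_\tau y_\tau\, b_{\tau_1}\otimes\cdots\otimes b_{\tau_k}.$$
A {\em tiling} of a diagram $\E$ places a tile $\tau(v)$ from this set on each vertex $v$, such that $\tau(v')_c=\overline{\tau(v)_c}$ whenever $v$ and $v'$ are joined by an edge of color $c$. If we put a rank one tensor on each vertex, then the contraction along $\E$ is the product of one dot product for each edge. Expanding (\ref{eq:PD}) multilinearly therefore gives
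\begin{equation}\label{eq:tiling}
\PP_\E(\T)=\sum_{\text{tilings of }\E}\ \prod_v y_{\tau(v)}.
\end{equation}

\subsection{Codes for diagrams}
We will describe a diagram by a word. The word is divided into blocks, and each block describes a connected subgraph.

\begin{definition}\label{def:code}
A {\bf code} with parameters $(m,M,q)$ consists of a partition of the set $[M]$ of {\bf positions} into nonempty {\bf blocks} $I_1,\dots,I_J$, and of partially defined maps $\Delta_1,\dots,\Delta_J$. The map $\Delta_j$ sends elements of $[q]^{I_j}$ to connected edge-colored graphs that have at least one edge and whose vertices lie in $[m]$. For a word $w\in[q]^M$ we write $\Delta_j(w)$ for $\Delta_j(w|_{I_j})$.

The code {\bf carries} a connected diagram $\D$ of size $m$ {\bf with load $\Lambda$} if we can identify the vertices of $\D$ with $[m]$, and choose a word $w$ and paths $\gamma_1,\dots,\gamma_M$, such that:
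\begin{enumerate}
\item the edge set of $\D$ is the disjoint union of the edge sets of $\Delta_1(w),\dots,\Delta_J(w)$;
\item for $a\in I_j$, $\gamma_a$ is a simple directed path in $\D$ from the least vertex of $\Delta_j(w)$ to the vertex $1$ (it has no edges if this least vertex is $1$);
\item for every $j$ and every edge of $\Delta_j(w)$, there are at most $\Lambda$ positions $a$ such that $a\in I_j$ or $\gamma_a$ uses that edge.
\end{enumerate}
\end{definition}

\begin{example}
Let $\D$ be the tetrahedron. We use four blocks with one position each. The first block stands for the three edges at the vertex $1$. The others stand for the edges $\{2,3\}$, $\{2,4\}$ and $\{3,4\}$, and their letters name the larger end. We route these three letters along $2\to1$, $2\to4\to1$ and $3\to1$. This carries $\D$ with load $2$.
\end{example}

\subsection{From codes to tensors}
The dimension in the next proposition grows like $q^\Lambda$, although the code may carry as many as $q^M$ diagrams.

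\begin{proposition}\label{prop:transport}
Suppose that one code with parameters $(m,M,q)$ carries every member of a family $\F$ with load $\Lambda$. Then there are complex tensors $\T(y)$ of dimension at most
\begin{equation}\label{eq:cost}
2m^3\,6^M q^\Lambda,
\end{equation}
depending affinely on $y\in\C^\F$, and positive integers $\alpha_\D$, such that for every connected diagram $\E$ of size at most $m$,
$$\PP_\E(\T(y))=\begin{cases}\alpha_\D\,y_\D&\mbox{if $\E\cong\D\in\F$,}\\ 0&\mbox{otherwise.}\end{cases}$$
\end{proposition}
\begin{proof}
A label is a tuple $(i,i',g,j,f,u)$ of the following kind. The entries $i,i'\in[m]$ are distinct, $g$ is an integer with $|g|<m$, and $j\in[J]$. The vector $f\in\{-1,0,1\}^M$ is such that the set $I_j\cup\{a: f_a\neq0\}$ has at most $\Lambda$ elements, and $u$ is a map from this set to $[q]$. The involution is
$$\overline{(i,i',g,j,f,u)}=(i',i,-g,j,-f,u).$$
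Since $J\leq M\leq2^M$, the number of labels is at most (\ref{eq:cost}).

For each $\D\in\F$ we fix a numbering, a word $w$ and paths $\gamma_a$ as in Definition~\ref{def:code}. We also fix a flow that sends one unit from every other vertex to the vertex $1$ along a spanning tree. For a vertex $i$ of $\D$ we define a tile $\tau(\D,i)$. Its label of color $c$ is the tuple $(i,i',g,j,f,u)$ where
\begin{itemize}
\item $i'$ is the other end of the edge of color $c$ at $i$, and this edge lies in $\Delta_j(w)$;
\item $g$ is the signed amount of flow from $i$ to $i'$ along this edge;
\item $f_a=1$ if $\gamma_a$ uses this edge from $i$ to $i'$, $f_a=-1$ if it uses it from $i'$ to $i$, and $f_a=0$ otherwise;
\item $u$ is the restriction of $w$.
\end{itemize}
We call $i$ the {\em name} of the tile. The tiles $\tau(\D,1)$ are the {\em root tiles}, and the others are {\em ordinary}. Every letter of $w$ occurs on $\tau(\D,1)$, so different diagrams have different root tiles. We give $\tau(\D,1)$ the weight $y_\D$. Every ordinary tile gets the weight $1$, no matter how many diagrams it comes from. This defines $\T(y)$.

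Consider a tiling of a connected diagram $\E$ with $|\E|\leq m$, and suppose that $t$ vertices have root tiles. The entries $g$ add up to $1$ on an ordinary tile and to $1-m$ on a root tile, and they cancel along every edge. So $|\E|=tm$. It follows that $t=1$ and $|\E|=m$. Let $\tau(\D,1)$ be the root tile that is used, let $v_0$ be its vertex, and let $w$ be the word of $\D$. We will show that $\E\cong\D$.

Say that a vertex of $\E$ {\em confirms block $j$} if one of its labels has fourth entry $j$ and letters that agree with $w$ on $I_j$. We claim that every block $j$ is confirmed by some vertex. If $1$ is a vertex of $\Delta_j(w)$, then $v_0$ confirms it. Otherwise, take $a\in I_j$ and orient the edges of $\E$ with $f_a\neq0$ according to the sign of $f_a$. At every vertex, at most one of these edges enters and at most one leaves. The vertex $v_0$ is the only one where an edge enters and none leaves. So the oriented edges form a single path that ends at $v_0$, possibly together with some cycles. The path starts at the only vertex $v_a$ where an edge leaves and none enters. All letters on one tile come from one word, so the letter in position $a$ equals $w_a$ along the whole path.

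An ordinary tile $\tau(\D',i)$, where $\D'$ has the word $w'$, has a leaving edge and no entering edge for $a$ exactly when $i$ is the least vertex of $\Delta_j(w')$. This condition is the same for all $a\in I_j$. Hence the vertices $v_a$, $a\in I_j$, coincide. If $\tau(\D',i)$ is the tile on this vertex, then $i$ lies in $\Delta_j(w')$, and $w'_a=w_a$ for all $a\in I_j$. So this vertex confirms block $j$, and the claim is proved.

Now suppose that a vertex $v$ with the tile $\tau(\D',i)$ confirms block $j$. Then $\Delta_j(w')=\Delta_j(w)$, and $i$ lies in this graph. For every edge of $\Delta_j(w)$ of color $c$ from $i$ to $i'$, the tiling rule shows that the neighbor of $v$ along color $c$ has the name $i'$ and confirms block $j$ as well. Since $\Delta_j(w)$ is connected, each of its vertices is the name of a vertex that confirms block $j$. The graphs $\Delta_j(w)$ cover $\D$, so all $m$ names occur in $\E$. As $|\E|=m$, each name occurs exactly once. Under this bijection, every edge of every $\Delta_j(w)$ is an edge of $\E$ of the same color. Therefore $\E\cong\D$.

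So only members of $\F$ have tilings, and every tiling of $\D\in\F$ has weight $y_\D$. The tiles $\tau(\D,i)$ form one such tiling. The proposition follows from (\ref{eq:tiling}).
\end{proof}

We call (\ref{eq:cost}) the {\em cost} of carrying a diagram with load $\Lambda$. Costs of different codes add up.

\begin{corollary}\label{cor:union}
Let $\F$ be a finite family of connected diagrams. Suppose that there are $s$ codes such that every member of $\F$ is carried by one of them at a cost of at most $n_0$. Then $\F$ is realizable in every dimension $n\geq sn_0$.
\end{corollary}
\begin{proof}
Assign each diagram to one code that carries it. For each code, apply Proposition~\ref{prop:transport} to the diagrams assigned to it, with the largest of their loads. Let $\T(y)$, $y\in\C^\F$, be the direct sum of the resulting tensors. By (\ref{eq:sum}), for $\D\in\F$ we have
$$\PP_\D(\T(y))=\alpha_\D\,y_\D+\big(\mbox{a polynomial in the $y_{\D'}$ with $|\D'|<|\D|$}\big).$$
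For any prescribed values of the left-hand sides, we can solve these equations in order of increasing size.
\end{proof}

\section{The threshold for independence}\label{sec:threshold}
We will use two kinds of codes. Tree codes apply to every connected diagram, but they lose a factor that is exponential in $d$. Necklace codes lose only $e^{o(d)}$, and they apply to the diagrams of large congestion.

\subsection{Tree codes}
We use the following form of the integral max-flow min-cut theorem (see~\cite{Schrijver}). Suppose that items are placed on the vertices of a graph, $r$ is a vertex, and $L$ is a nonnegative integer. If every set $X$ with $r\notin X$ contains at most $L|\partial X|$ items, then all items can be sent to $r$ along simple paths such that every edge is used at most $L$ times.

\begin{proposition}\label{prop:tree}
There is a constant $C$, depending only on $k$, and a set of at most $C^d$ codes such that every $\D\in\mathcal C(d)$ is carried by one of them at a cost of at most $C^d d^{\,\kappa h(\D)}$.
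\end{proposition}
\begin{proof}
Let $m=|\D|$ and $h=h(\D)$, and let $r$ be a vertex that attains the minimum in the definition of $h$. Choose a spanning tree $\Theta$ rooted at $r$. Number its vertices in breadth-first order, taking the children of a vertex in the order of the colors. So $r=1$. The numbered tree is determined if we list, for each vertex, the colors of the edges to its children. Hence there are at most $2^{km}$ possibilities for $\Theta$.

There are $\kappa m+1$ edges outside $\Theta$. Let $A\subseteq[m]\times[k]$ consist of the pairs $(i,c)$ such that the edge of color $c$ at $i$ lies outside $\Theta$ and $i$ is its smaller end. We associate to $(\Theta,A)$ a code with $q=m$ and $M=\kappa m+2$, in which every block has one position. One block is mapped to $\Theta$, whatever its letter is. The others are indexed by the pairs $(i,c)\in A$, and map a letter $i'>i$ to the edge of color $c$ from $i$ to $i'$. Some word satisfies condition 1 of Definition~\ref{def:code} for $\D$. There are at most $4^{km}$ such codes for each $m$.

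Put one item on the smaller end of each edge outside $\Theta$, and let $X$ be a set of vertices with $1\notin X$. There are $(k|X|+|\partial X|)/2$ edges that meet $X$. At least $|X|$ of them lie in $\Theta$, namely the edges from the vertices of $X$ to their parents. So the number of items in $X$ is at most
$$\kappa|X|+\tfrac12|\partial X|\leq\big(\kappa h+\tfrac12\big)|\partial X|.$$
By the max-flow min-cut theorem, the code carries $\D$ with load $\lceil\kappa h+\frac12\rceil+1\leq\kappa h+3$. The cost is at most $2m^3\,6^{\kappa m+2}m^{\kappa h+3}$, which has the required form.
\end{proof}

\subsection{Necklace codes}\label{sec:neckcodes}
Let $d\geq100$. Suppose that $\D$ is a necklace of size $m$, where $2d/3<m\leq d$, and that its beads have fewer than $d/3$ vertices. Let $c$ be the color of the links. A bead is {\em large} if it has more than $\sqrt d$ vertices, and {\em small} otherwise.

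We orient the necklace, list the beads in order starting anywhere, and group them into {\em segments}. Each large bead is a segment. Each maximal run of small beads in the list is divided greedily into segments of at most $2\sqrt d$ vertices, of which all but the last have more than $\sqrt d$ vertices. Fewer than $\sqrt d$ segments have more than $\sqrt d$ vertices, and there are at most $\sqrt d+1$ runs. So the number $s$ of segments satisfies
$$3\leq s\leq2\sqrt d+1,$$
where the lower bound holds because every segment has fewer than $d/3$ vertices. We call the segments $Z_1,\dots,Z_s$ in cyclic order, {\em starting with a largest one}, and we put $\ell_j=|Z_j|$.

Every segment is a tight set, with an entry and an exit. If we join its exit to its entry by an edge of color $c$, we get a connected diagram rooted at the entry. For each color $c$ and each rooted connected diagram of size $\ell$, we fix once and for all a numbering by $[\ell]$ in which the root is $1$ and its neighbor along color $c$ is $\ell$. We number $Z_j$ in this way, shifted by $\ell_1+\cdots+\ell_{j-1}$. The entry of $Z_1$ is then the vertex $1$, and the $s$ links between segments are determined by $c$ and $\ell_1,\dots,\ell_s$.

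The {\em necklace code} of $(c;\ell_1,\dots,\ell_s)$ has the alphabet size $q=2^{\lceil d^{1/4}\rceil}$ and $2s$ blocks. For $j\leq s$, the block $I_j$ has $1+\lfloor\log_q\rho(\ell_j)\rfloor$ positions. Its words enumerate the rooted connected diagrams of size $\ell_j$, numbered and shifted as above, with the edge of color $c$ at the root removed. These graphs are connected by Lemma~\ref{lem:parity}. Each of the other $s$ blocks has one position and is mapped to one of the links between segments. By construction, some word satisfies condition 1 of Definition~\ref{def:code} for $\D$.

There are at most $k\,d^{\,2\sqrt d+2}=e^{o(d)}$ necklace codes. By Lemma~\ref{lem:count}, we have
\begin{equation}\label{eq:block}
|I_j|\log q\leq\kappa\,\ell_j\log(\ell_j/e)+O(d^{1/4})\qquad(j\leq s).
\end{equation}
In particular, the total number of positions is $M=O(d^{3/4}\log d)=o(d)$.

\begin{proposition}\label{prop:neckcost}
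Every $\D\in\mathcal C(d)$ with $h(\D)>2d/5$ is carried by a necklace code at a cost of at most $\exp\big(\frac\kappa2\Psi(d)+o(d)\big)$, uniformly in $\D$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:necklace}, $\D$ is a necklace of size $m>4d/5$ whose beads have fewer than $d/5$ vertices. So the construction above applies, and it remains to choose the paths. The positions in $I_1$ have paths without edges. We route the $s$ positions of the link blocks arbitrarily.

Let $M'=|I_2|+\cdots+|I_s|$. We have $\ell_j\leq\ell_1$ for all $j$, and $\ell_1\geq m/s\geq e$. So (\ref{eq:block}) and Lemma~\ref{lem:psi} give
\begin{equation}\label{eq:Mprime}
M'\log q\leq\kappa\,(d-\ell_1)\log(\ell_1/e)+O(d^{3/4})\leq\kappa\Psi(d)+o(d).
\end{equation}
The path of a position in $I_j$ must start at the entry of $Z_j$. List these $M'$ positions in the order of their segments. We send the first $\lceil M'/2\rceil$ of them to the vertex $1$ backward around the necklace, and the others forward. No bead or link is traversed in both directions, so each is traversed by at most $\lceil M'/2\rceil$ of these paths. Inside a bead, we divide them evenly between two edge-disjoint simple paths that join its ends. An edge inside a bead is then used by at most $\lceil M'/4\rceil$ of them.

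We now bound the number $\Lambda'$ of positions in condition 3 of Definition~\ref{def:code} for a given edge. Note that $(s+1)\log q=o(d)$. If the edge lies inside a large bead $Z_j$, then $\Lambda'\leq M'/4+1+s+|I_j|$. Since $\ell_j<d/5$, we get from (\ref{eq:block}) and (\ref{eq:Mprime}) that
$$\Lambda'\log q\leq\kappa\big(\tfrac14+\tfrac15\big)d\log d+o(d),$$
and this is less than $\frac\kappa2\Psi(d)$ for large $d$. Every other edge belongs to a link block or to a segment with at most $2\sqrt d$ vertices. Its own block contributes $O(\sqrt d\log d)$ to $\Lambda'\log q$, so
$$\Lambda'\log q\leq\tfrac12M'\log q+o(d)\leq\tfrac\kappa2\Psi(d)+o(d).$$
The remaining factor $2m^36^M$ in (\ref{eq:cost}) is $e^{o(d)}$.
\end{proof}

\subsection{The main theorem}
\begin{theorem}\label{theo:main}
Fix $k\geq3$ and $0<\varepsilon<1$. For all sufficiently large even $d$, the following statements hold for the connected colored Brauer diagrams with at most $d$ vertices, in every format $p_1\times\cdots\times p_k$.
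\begin{enumerate}
\item If $\displaystyle\min_c p_c\leq\Big(\frac{(1-\varepsilon)\,d}{e^2\log d}\Big)^{(k-2)d/4}$, then their features are algebraically dependent.
\item If $\displaystyle\min_c p_c\geq\Big(\frac{(1+\varepsilon)\,d}{e^2\log d}\Big)^{(k-2)d/4}$, then their features are algebraically independent. Moreover, every assignment of complex values to these features is attained by a complex tensor of that format.
\end{enumerate}
\end{theorem}
\begin{proof}
The logarithms of the two bounds are $\frac\kappa2\Psi(d)+\frac\kappa2 d\log(1\mp\varepsilon)$. So the first statement follows from Proposition~\ref{prop:lower}.

For the second statement, we divide $\mathcal C(d)$ according to congestion. By Proposition~\ref{prop:tree}, the diagrams with $h(\D)\leq2d/5$ are carried by at most $C^d$ codes, each at a cost of at most $C^dd^{\,2\kappa d/5}$. By Proposition~\ref{prop:neckcost}, the other diagrams are carried by $e^{o(d)}$ codes, each at a cost of at most $\exp(\frac\kappa2\Psi(d)+o(d))$. The direct sum in the proof of Corollary~\ref{cor:union} has one summand for each code. It therefore realizes $\mathcal C(d)$ in dimension at most
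$$C^{2d}d^{\,2\kappa d/5}+\exp\big(\tfrac\kappa2\Psi(d)+o(d)\big)=\exp\big(\tfrac\kappa2\Psi(d)+o(d)\big).$$
\end{proof}

This proves (\ref{eq:main}). We can also fix the dimension and ask for the size of the diagrams.

\begin{corollary}\label{cor:size}
Fix $k\geq3$. As $n\to\infty$, the least $d$ for which the connected diagrams with at most $d$ vertices are algebraically dependent in dimension $n$ is
$$\Big(\frac{4}{k-2}+o(1)\Big)\frac{\log n}{\log\log n}.$$
\end{corollary}
\begin{proof}
This $d$ satisfies $n(d-2)\leq n<n(d)$, so Theorem~\ref{theo:main} gives $\log n=(\frac\kappa2+o(1))\,d\log d$. It follows that $\log d=(1+o(1))\log\log n$, and we solve for $d$.
\end{proof}

By Lemma~\ref{lem:count}, the number of diagrams exceeds $n^k$ only at size $(\frac{2k}{k-2}+o(1))\log n/\log\log n$. For $k=3$, these are the constants $4$ and $6$ from the introduction. In that case, the early relations can be avoided by leaving out an exponentially small fraction of the features.

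\begin{corollary}\label{cor:most}
Let $k=3$. There is a constant $C'$ such that a subfamily of $\mathcal C(d)$ with at least $(1-3^{-d/2+o(d)})\,N(d)$ members is realizable in every dimension $n\geq (C')^dN(d)^{1/3}$.
\end{corollary}
\begin{proof}
Here $\kappa=\frac12$. By Proposition~\ref{prop:tree} and Corollary~\ref{cor:union}, the diagrams with $h(\D)\leq d/3$ are realizable in every dimension $n\geq C^{2d}d^{\,d/6}$. This bound has the required form by Lemma~\ref{lem:count}. By Proposition~\ref{prop:necklace}, every other diagram is a necklace of the kind considered in Subsection~\ref{sec:neckcodes}. It is determined by its code and by $s$ rooted diagrams of sizes $\ell_j<d/3$. So the number of these diagrams is at most $e^{o(d)}(d/(3e))^{d/2}=3^{-d/2+o(d)}N(d)$.
\end{proof}

\section{Diagrams of higher edge connectivity}\label{sec:conn}
The exponent $\frac12$ reflects the fact that a connected diagram can have a cut with $2$ edges. In this section we see what happens if small cuts are excluded. No diagram is $(k+1)$-edge-connected. If $\lambda<k$ is odd, then a $\lambda$-edge-connected diagram is $(\lambda+1)$-edge-connected by Lemma~\ref{lem:parity}. So it suffices to consider $\lambda=k$ and the even numbers $\lambda\leq k$. We first need a large supply of highly connected diagrams.

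\begin{lemma}\label{lem:prism}
If $m\geq8$ is divisible by $4$, then there are at least $\exp(\kappa m\log m-O(m))$ pairwise nonisomorphic $k$-edge-connected diagrams of size $m$.
\end{lemma}
\begin{proof}
Let $s=m/2$. We take two disjoint cycles $U$ and $U'$ of length $s$ whose edges alternate between the colors $1$ and $2$. For $3\leq c\leq k$, the edges of color $c$ are given by a bijection $\pi_c:U\to U'$. We require that $\pi_c^{-1}\pi_{c+1}$ is a cycle of length $s$ for $3\leq c<k$. There are $s!\,((s-1)!)^{k-3}$ choices. The two colored cycles have $2s^2$ automorphisms, so each isomorphism class arises at most $2s^2$ times. This gives the stated number.

Suppose that $X$ is a nonempty proper set of vertices with $|\partial X|<k$. Since $(k-2)s\geq k$, the set $X$ is not $U$ or $U'$. So it splits one of the cycles, which contributes at least $2$ edges to $\partial X$. Some color $c\geq3$ must then be absent from $\partial X$, and hence $|X\cap U|=|X\cap U'|$. It follows that both cycles are split, and that every color $c\geq3$ that occurs in $\partial X$ occurs at least twice. Two consecutive colors $c,c+1\geq3$ cannot both be absent, because $\pi_c^{-1}\pi_{c+1}$ does not preserve $X\cap U$. So $|\partial X|\geq4+2\lfloor(k-2)/2\rfloor>k$, which is a contradiction.
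\end{proof}

\begin{theorem}\label{theo:conn}
Fix $k\geq3$ and $2\leq\lambda\leq k$, where $\lambda$ is even or $\lambda=k$. As $d\to\infty$, the least dimension in which the $\lambda$-edge-connected diagrams with at most $d$ vertices are algebraically independent is $N(d)^{1/\lambda+o(1)}$. The same holds for the least dimension in which they are realizable.
\end{theorem}
\begin{proof}
We have $\log N(d)=(1+o(1))\,\kappa d\log d$. A $\lambda$-edge-connected diagram in $\mathcal C(d)$ has congestion at most $d/\lambda$. By Proposition~\ref{prop:tree} and Corollary~\ref{cor:union}, these diagrams are realizable in every dimension $n\geq C^{2d}d^{\,\kappa d/\lambda}$.

Conversely, suppose that they are independent in dimension $n$. If $\lambda=k$, then Lemma~\ref{lem:prism} with $m=4\lfloor d/4\rfloor$ gives $n^k\geq N(d)^{1-o(1)}$.

Now let $\lambda=2\mu\leq k$. Put $t=\lceil\log d\rceil$ and $\ell=4\lfloor d/(4t)\rfloor$, and take $g\geq\exp(\kappa\ell\log\ell-O(\ell))$ nonisomorphic $k$-edge-connected diagrams of size $\ell$. In each of them we mark a vertex and cut the edges of colors $1,\dots,\mu$ at that vertex. We call the result a {\em piece}. A piece has $\mu$ loose edges at the marked vertex and $\mu$ at its former neighbors, so it defines an $n^\mu\times n^\mu$ matrix. It is $\mu$-edge-connected, because $k-\mu\geq\mu$. For each $t$-tuple of pieces, we form a diagram by joining the second set of loose edges of each piece to the marked vertex of the next one, cyclically. Its feature is the trace of the product of the matrices.

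These diagrams are $\lambda$-edge-connected. To see this, let $X$ be a nonempty proper set of vertices. If $X$ splits two pieces, then each contributes at least $\mu$ edges to $\partial X$. If it splits none, then $\partial X$ contains two junctions of $\mu$ edges each. Suppose that it splits exactly one piece. If the other pieces are not all on the same side, then $\partial X$ contains a junction and at least $\mu$ edges of the split piece. Otherwise we may assume, after passing to the complement, that $X$ lies in the split piece. Then $\partial X$ is at least as large as it was in the diagram before cutting, so $|\partial X|\geq k$.

The tuple can be recovered from the diagram and the ordered list of its $t$ marked vertices. So we have at least $(g/d)^t$ isomorphism classes, and their features are polynomials in $gn^\lambda$ matrix entries. We conclude that
$$\lambda\log n\geq(t-1)\log g-t\log d\geq(1-o(1))\,\kappa d\log d.$$
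\end{proof}

\section{Conclusion}
For tensors of any fixed order $k\geq3$, the first $N$ connected colored Brauer diagrams, ordered by size, become independent features at side length $N^{1/2+o(1)}$. We have determined this threshold up to a factor $e^{o(d)}$, where $d$ bounds the size of the diagrams. It is forced by necklaces made of about $\log d$ parts of equal size, and it drops to $N^{1/k+o(1)}$, in agreement with the count of parameters, for $k$-edge-connected diagrams.

These results are asymptotic. The bound from necklaces overtakes the count of parameters only for very large $d$, so it does not locate the first relation for tensors of practical size. The relations come from a comparison of dimensions, and it would be interesting to write some of them down. For $\lambda>2$ we have found the exponent of the threshold, but an estimate with the precision of Theorem~\ref{theo:main} remains open.

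\end{document}
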